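# The Price of Short Notice: Regret with Direction-dependent Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained online convex optimization in which the cost of a move depends on its direction as well as on the round, and we ask how early the learner must be told these costs. For every cost schedule, we determine up to a constant factor the minimax regret $V$ of a learner that knows the schedule in advance. Our main result concerns a learner that sees costs only $k$ rounds ahead. Its optimal guarantee over schedules of value at most $V$ is

$$\Theta\Big(\min\Big\{T,\ V\cdot\min\big\{\chi^{1/3},\,1+\sqrt{V/k}\big\}\Big\}\Big),$$

where $\chi$ bounds the ratio between the most and least expensive directions of a round. Thus advance knowledge is worth only a constant factor for scalar costs. In general, losing it can turn regret $\sqrt T$ into $T^{3/4}$, and $T^{2/3}$ into $T$, already in the plane. We also obtain the minimax dynamic regret, and a parameter-free bound that stays informative when some direction is forbidden in every round.

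## 1 Introduction

In online convex optimization (OCO) with movement costs, a learner pays for its decisions and also for revising them. Qiu, Jacobsen, Esposito and Zhang (2026) let the second payment be $\lambda_t\|w_t-w_{t-1}\|$, with an arbitrary coefficient $\lambda_t$ announced just before the move. For 1-Lipschitz losses, their dynamic regret has leading term $\widetilde O\big(\sqrt{(M^2+MP_T)\sum_t(1+\lambda_t)}\big)$, where $M$ and $P_T$ are the largest norm and the path length of the comparators.

Their motivating example is a portfolio whose trading costs follow market liquidity. But liquidity differs between trades. One asset may be halted while the others trade freely, and a spread may be cheaper than either of its legs. A scalar coefficient must price every move like the most expensive one. It also cannot express that a cheap move today and a cheap move tomorrow may add up to a displacement that is expensive on both days. To use such a detour, the learner has to know tomorrow's costs today. We therefore ask:

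> *When movement costs vary with both time and direction, how much regret does the learner lose by being told them at short notice?*

**Contributions.** We answer this question up to universal constants. We first attach to every schedule a sequence of *effective prices* $\rho_t\le\lambda_t$, where $\lambda_t$ now denotes the cost of the worst unit move. The minimax regret for a known schedule is $\Theta\big(\sqrt{\sum_t(1+\rho_t)}\big)$ (Theorem 3.2).

We then give an algorithm that sees only $k$ costs at a time. It attains the parameter-free bound above with $1+\lambda_t$ replaced by

$$\kappa_t=1+\min\big\{\lambda_t,\ \chi^{2/3}\rho_t,\ \rho_t+\rho_t^3/k^2\big\}.$$

With a tuned base learner, it attains the static bound in the abstract (Theorem 4.2). A construction in the plane shows that the static bound and the worst-case dynamic bound are optimal in all parameters (Theorem 4.3). In particular, for general costs, regret $O(V)$ can be guaranteed for $V=o(T)$ only if the notice is of order at least $V$, and this much notice suffices.

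Finally, we treat two applications. For per-asset fees, a single round of notice is optimal up to a constant on every schedule. For a single forbidden direction, it can raise the regret from $\sqrt T$ to $T^{3/4}$.

### 1.1 Related works

**OCO with movement costs.** For a fixed coefficient, L. Zhang et al. (2021) study dynamic regret and Z. Zhang et al. (2022) study comparator-adaptive regret. The closest works are Qiu et al. (2026) and its strongly adaptive counterpart on bounded domains (Jacobsen et al., 2026). Both apply to our setting only through $\lambda_t$. Mhaisen and Iosifidis (2026) note that their analysis extends to time-varying Lipschitz movement costs. Andrew et al. (2013) allow a fixed seminorm, and Zhao et al. (2019) suggest a fixed Mahalanobis cost as future work. We know of no earlier regret bound that measures the value of knowing which directions will be cheap.

**Predictions and control.** Work on smoothed optimization with predictions gives the learner future *losses* (M. Lin et al., 2012; Li et al., 2021). Here losses are never revealed in advance. For time-varying linear systems, previews of the dynamics are known to help with stabilization and regret (Qu et al., 2021; Y. Lin et al., 2021). These are qualitative precedents for our separation.

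**Techniques.** Our dual paths are analogues of consistent price systems in markets with transaction costs (Jouini and Kallal, 1995). Counting large projections is classical for relaxation methods (Motzkin and Schoenberg, 1954). The slow convergence of projections along slowly turning directions is familiar in adaptive filtering (Weiss and Mitra, 1979). Averaging overlapping plans appears in M. Lin et al. (2012); we use it in the analysis. Our parameter-free base learner is a variant of those of Jacobsen and Cutkosky (2022) and Qiu et al. (2026), with iterates added as in Cutkosky (2019).

## 2 Problem Setting

For a set $C\subseteq\mathbb R^d$, let $\sigma_C(v)=\sup_{z\in C}\langle z,v\rangle$. A *schedule* $c=(c_1,\dots,c_T)$ consists of functions $c_t=\sigma_{Z_t}$, where each $Z_t$ is nonempty, closed, convex and symmetric about the origin. This covers all seminorms and allows infinite costs. The scalar model is $Z_t=\lambda_t\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. We set $Z_t=\{0\}$ for $t>T$.

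The learner knows $T$ and starts at $w_0=0$. It has *notice* $k\ge1$ if it sees $c_t,\dots,c_{t+k-1}$ before choosing $w_t\in\mathbb R^d$. The protocol of Qiu et al. (2026) has $k=1$. After playing, the learner observes $g_t\in\partial f_t(w_t)$, where $f_t$ is convex and 1-Lipschitz. For $G$-Lipschitz losses, divide losses and costs by $G$. The regret is

$$R_T(u_{1:T})=\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)+c_t(w_t-w_{t-1})\big).$$

Let $\lambda_t=\sup_{\|v\|=1}c_t(v)$. A schedule has *anisotropy* at most $\chi\ge1$ if $\lambda_t\le\chi\inf_{\|v\|=1}c_t(v)$ for all $t$. The value $\chi=\infty$ imposes no restriction, and terms containing $\chi$ are then omitted from minima.

**Goal.** The *value* $\mathcal V(c)$ is the minimax expected regret against a fixed comparator in $\mathbb B$, for a learner that knows $c$ in advance. We want the best guarantee available with notice $k$ in terms of $\mathcal V(c)$, together with its dynamic counterpart. Our algorithms are deterministic. Our lower bounds hold for randomized learners and oblivious adversaries.

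**Other notation.** Norms are Euclidean, and $\Pi_C$ is the projection onto $C$. We write $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$, and $M$ denotes a bound on $\max_t\|u_t\|$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide universal constants. The symbol $\widetilde O$ also hides logarithms of $T$ and of $1+(M+P_T)/\epsilon$.

## 3 Minimax Regret for a Known Schedule

A *path* on $[t,s]$ is a sequence $z_t,\dots,z_s$ with $z_i\in Z_i$ and $\|z_{i+1}-z_i\|\le1$. Let $Y_{t,s}$ be the set of starting points of such paths. Then

$$Y_{s,s}=Z_s,\qquad Y_{t,s}=Z_t\cap(Y_{t+1,s}+\mathbb B),$$

so these sets are closed, convex and symmetric. Define the effective prices and their total by

$$\rho_t=\max\{\|z\|:z\in Y_{t,T+1}\},\qquad A=\sum_{t=1}^T(1+\rho_t).$$

We have $\rho_t\le\min\{\lambda_t,T+1-t\}$. In the scalar model, $\rho_t=\min_{s\ge t}(\lambda_s+s-t)$.

These sets describe the cost of spreading a move over several rounds. An *order* is a displacement $a$ that the learner decides on in round $t$ and completes by a deadline $s$. Its *price* is $\sigma_{Y_{t,s}}(a)$. The price covers both the fees and the exposure from being away from the intended position.

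**Lemma 3.1.** *Suppose that in each round $t$ the learner places an order $a_t$ of finite price with deadline $s_t$, and knows $c_t,\dots,c_{s_t}$. Let $\bar w_t=\sum_{i\le t}a_i$. Then it can choose its decisions so that*

$$\sum_{t=1}^T\big(c_t(w_t-w_{t-1})+\|w_t-\bar w_t\|\big)\le\sum_{t=1}^T\sigma_{Y_{t,s_t}}(a_t).$$

Given iterates $x_t$ of any base learner, with $x_0=0$, place the order $x_t-x_{t-1}$ with deadline $T+1$. Convexity and Lemma 3.1 give

$$R_T(u_{1:T})\le\sum_{t=1}^T\big(\langle g_t,x_t-u_t\rangle+\rho_t\|x_t-x_{t-1}\|\big).\tag{1}$$

So a known schedule reduces to the scalar model with coefficients $\rho_t$. Every guarantee for that model, including the gradient-adaptive ones, carries over. The reduction loses only a constant factor in minimax regret.

**Theorem 3.2.** *For every schedule in every dimension, $\frac1{21}\sqrt A\le\mathcal V(c)\le\sqrt{2A}$.*

Both proofs are in Appendix A. For an example, let two coordinates take turns having fee $T$ while the other is free. Then $\lambda_t=T$, so bounds in terms of $\lambda_t$ are linear in $T$, whereas $\rho_t\le1$.

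## 4 Optimal Regret under Short Notice

With notice $k$, the learner can compute $Y_{t,t+k-1}$, but in general not $\rho_t$. Algorithm 1 therefore holds a target fixed and tries to halve the *gap* $y$ between the target and $\bar w$. It doubles its time and fee budget $K$ until it succeeds. It places an order only when the order is large relative to the gap.

> **Algorithm 1: Lazy projections**
>
> **Input:** notice $k$, anisotropy bound $\chi\in[1,\infty]$, and a base learner with first output $x_1=0$.
>
> For epochs $j=1,2,\dots$, until round $T$ has been played:
>
> 1. Receive the target $x_j$. Set $y=x_j-\bar w$, where $\bar w$ is the sum of all orders so far. Set $K=1$.
> 2. Set $\delta=\|y\|$ and $m=\lceil\min\{\chi,K/k\}^{1/3}\rceil$. Run a *phase* of $K$ rounds. In each round $t$:
>    - Let $y'$ be the projection of $y$ onto $(\delta/K)Y_{t,t+k-1}$.
>    - If $\|y-y'\|>\delta/(8m)$, place the order $y-y'$ with deadline $t+k-1$ and set $y=y'$.
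>    - Play $w_t$ according to Lemma 3.1.
> 3. If $\|y\|>\delta/2$, the phase *fails*: double $K$ and return to step 2.
> 4. Let $I_j$ be the rounds of this epoch. Send $H_j=\sum_{t\in I_j}g_t$ and $n_j=|I_j|$ to the base learner.

The main step of the analysis shows that a failed phase would also have been difficult for a learner that knew the whole schedule.

**Lemma 4.1.** *During a phase, $\|y\|$ never increases, and the orders have total price at most $K\delta/2$. There is a universal $K_0$ such that, if a phase of length $K\ge K_0$ fails, then $\lambda_t\ge K/4$ in all its rounds and $\rho_t\ge K/(10^4m^2)$ in at least half of them.*

To state the resulting guarantee, define

$$\kappa(\lambda,\rho)=1+\min\Big\{\lambda,\ \chi^{2/3}\rho,\ \rho+\frac{\rho^3}{k^2}\Big\},\qquad\kappa_t=\kappa(\lambda_t,\rho_t),$$

$$\Phi(V)=\min\Big\{T,\ V\cdot\min\big\{\chi^{1/3},\,1+\sqrt{V/k}\big\}\Big\}.$$

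**Theorem 4.2.** *With suitable base learners, Algorithm 1 has the following guarantees on every schedule of anisotropy at most $\chi$.*

*(a) Given $M>0$ and $P\ge0$, for all comparators with norms at most $M$ and $P_T\le P$,*

$$R_T(u_{1:T})=O\Big(\sqrt{(M^2+MP)\textstyle\sum_t\kappa_t}\Big).$$

*For $M=1$ and $P=0$, the same algorithm has regret $O(\Phi(\mathcal V(c)))$.*

*(b) Given $\epsilon>0$ and $\bar\kappa\ge\max_t\kappa_t$, simultaneously for all comparator sequences, with $M=\max_t\|u_t\|$,*

$$R_T(u_{1:T})=\widetilde O\Big(\epsilon+\bar\kappa(M+P_T)+\sqrt{(M+P_T)\textstyle\sum_t\kappa_t\|u_t\|}\Big).$$

Part (a) needs no bound on $\lambda_t$, $\rho_t$ or $\mathcal V(c)$. Since $\kappa_t\le1+\lambda_t$, part (b) recovers the bound of Qiu et al. (2026) for gradients of unit norm. In the alternating example, it improves their static bound from order $T$ to $\widetilde O(\sqrt T)$, still with $k=1$. Unlike their bound, it does not adapt to small gradients.

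The cubic term in $\kappa_t$ has a geometric explanation. Suppose one direction in the plane is forbidden, and every $r$ rounds it turns left or right by an angle of about $1/r$. A learner that knows the next turn can step sideways by $r$ just before it and step back just after it. This achieves a unit displacement in the forbidden direction at price $O(r)$. If the turn is unknown, the side step is as likely to hurt as to help. The only reliable progress is then a factor $\cos(1/r)$ per turn, and halving the gap takes order $r^3$ rounds. The proof of the next theorem makes this precise for every $k$ and $\chi$.

**Theorem 4.3.** *Fix $d\ge2$, $\chi\in[1,\infty]$, and any learner with notice $k$.*

*(a) For every $V\in[2\sqrt T,T]$, there are linear losses and a schedule of anisotropy at most $\chi$ with $\mathcal V(c)\le V$ on which the expected regret against some fixed $u\in\mathbb B$ is $\Omega(\Phi(V))$.*

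*(b) For all $\lambda\in[0,\infty]$, $\rho,P\ge0$ and $M>0$, there are linear losses, a schedule of anisotropy at most $\chi$ with $\lambda_t\le\lambda$ and $\rho_t\le\rho$ for all $t$, and comparators with norms at most $M$ and $P_T\le P$, such that*

$$\mathbb E R_T(u_{1:T})=\Omega\Big(\min\Big\{MT,\ \sqrt{(M^2+MP)\,\kappa(\lambda,\rho)\,T}\Big\}\Big).$$

Staying at the origin has regret at most $MT$. Hence both parts match Theorem 4.2(a), with no logarithmic gap. The proofs for this section are in Appendix B.

## 5 Applications

### 5.1 Per-asset Fees and Trading Halts

Call a cost *sign-invariant* if it is unchanged when any one coordinate changes sign. The main example is $c_t(v)=\sum_i\lambda_{t,i}|v_i|$, where $\lambda_{t,i}=\infty$ represents a halt. Such costs can have infinite anisotropy, yet advance knowledge is worth only a constant factor.

**Theorem 5.1.** *Suppose every $c_t$ is sign-invariant. Run Algorithm 1 with $k=1$ and with the threshold $\delta/(8m)$ replaced by zero. Then Theorem 4.2 holds with $\kappa_t=1+\rho_t$. In particular, the static regret over $\mathbb B$ is $O(\mathcal V(c))$ on every such schedule.*

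For per-asset fees, the projection is coordinate-wise clipping. The parameter-free algorithm then takes $O(d\log T)$ time per round.

### 5.2 Restricted Update Directions

Suppose that $w_t-w_{t-1}$ must lie in a subspace $U_t$ and is otherwise free, so that $Z_t=U_t^\perp$. This models an underactuated system, or training restricted to a changing subspace. Here $\lambda_t=\infty$ whenever $U_t\ne\mathbb R^d$, but $\kappa_t$ is finite.

**Corollary 5.2.** *Theorem 4.3 with $\chi=\lambda=\infty$ holds for subspace schedules. Moreover, every learner with $k=1$ has regret $\Omega(T^{3/4})$ on some planar schedule that forbids motion along at most one axis per round and has $\mathcal V(c)\le4\sqrt T$.*

Both results are proved in Appendix C.

## 6 Conclusion

For scalar and per-asset movement costs, seeing each cost just before moving is as good as knowing the whole schedule, up to a constant. When the cheap directions can rotate, the worst-case loss is a factor of order $\min\{\chi^{1/3},1+\sqrt{V/k}\}$, until regret becomes linear. We have not optimized constants, and our execution plans use the unconstrained domain. Bounded domains and gradient adaptivity under short notice remain open.

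## A Omitted Details from Section 3 (Minimax Regret for a Known Schedule)

**Proof of Lemma 3.1.** If two closed convex sets have a common relative interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). By symmetry, the origin is such a point for $Z_t$ and $Y_{t+1,s}+\mathbb B$. Thus, for $t<s$,

$$\sigma_{Y_{t,s}}(a)=\min_v\big\{c_t(a-v)+\|v\|+\sigma_{Y_{t+1,s}}(v)\big\}.$$

Iterating this identity gives, for order $i$, remainders $v^i_{i-1}=a_i,\ v^i_i,\dots,v^i_{s_i}=0$ with

$$\sum_{t=i}^{s_i}\big(c_t(v^i_{t-1}-v^i_t)+\|v^i_t\|\big)=\sigma_{Y_{i,s_i}}(a_i).$$

They depend only on information available in round $i$. Extend them by zero after the deadline, and play $w_t=\bar w_t-\sum_{i\le t}v^i_t$. Then $w_t-w_{t-1}=\sum_{i\le t}(v^i_{t-1}-v^i_t)$. The claim follows from subadditivity of $c_t$ and of the norm. ∎

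**Proof of Theorem 3.2.** For the upper bound, use $x_1=0$ and $x_{t+1}=x_t-\eta g_t$ in (1). The standard gradient descent bound gives regret at most $1/(2\eta)+\eta T/2+\eta\sum_t\rho_t\le1/(2\eta)+\eta A$. Take $\eta=1/\sqrt{2A}$.

For the lower bound, call an interval with random linear losses *fair* if the learner's expected loss plus movement cost on it is nonnegative. Let $m_t=\max\{1,\lceil\rho_t\rceil\}$ and $J_t=[t,t+m_t-1]\subseteq[T]$. We claim that $J_t$ can be made fair with total gradient $\omega D_t$, where $\omega$ is a fresh uniform sign and $D_t$ is a fixed vector with $\|D_t\|\ge m_t/6$.

If $m_t=1$, use $\omega$ times a unit vector. Otherwise, take a path on $[t,T+1]$ with $\|z_t\|=\rho_t\ge m_t/2$. Its norms on $[t,t+m_t]$ are at most $2m_t$. Lemma D.1 gives a path $\zeta$ with $\zeta_t=z_t/3$ and $\zeta_{t+m_t}=0$. The gradients $g_s=\omega(\zeta_s-\zeta_{s+1})$ have norm at most one and sum to $\omega z_t/3$. Lemma D.2, applied to $\omega\zeta_s$, shows that $J_t$ is fair.

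Select pairwise disjoint intervals $J_s$, $s\in\mathcal S$, greedily in order of decreasing length. Every $J_t$ meets a selected $J_s$ with $m_s\ge m_t$, and then $|t-s|<m_s$. Hence

$$A\le2\sum_tm_t\le4\sum_{s\in\mathcal S}m_s^2.$$

Use independent signs on the selected intervals and zero losses elsewhere. By Lemma D.3, the expected regret against the best $u\in\mathbb B$ is at least

$$\mathbb E\Big\|\sum_{s\in\mathcal S}\omega_sD_s\Big\|\ge\sqrt{A/432}\ge\sqrt A/21.\qquad∎$$

## B Omitted Details from Section 4 (Optimal Regret under Short Notice)

### B.1 Phases and epochs

**Proof of Lemma 4.1.** If $\delta=0$, no order is placed and the phase does not fail. Otherwise, by homogeneity, we may rescale the gap and the orders so that $\delta=K$.

If $y'=\Pi_Yy$ and $0\in Y$, then $\sigma_Y(y-y')=\langle y',y-y'\rangle\ge0$. Therefore

$$\|y\|^2-\|y'\|^2=\|y-y'\|^2+2\sigma_Y(y-y').$$

So $\|y\|$ never increases, and summing over the orders bounds their total price by $K^2/2$. This proves the first statement. The same sum shows that there are at most $64m^2$ orders, since each has norm greater than $\Delta=K/(8m)$.

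Now suppose the phase fails. After the update in any of its rounds $s$,

$$K/2<\|y\|\le K,\qquad\operatorname{dist}(y,Y_{s,s+k-1})\le\Delta.\tag{2}$$

As $Y_{s,s+k-1}\subseteq Z_s$, this gives $\lambda_s\ge K/4$.

Let $\ell=\lfloor K/(400m^2)\rfloor$. Since $m\le2K^{1/3}$, the choice $K_0=1600^3$ ensures $\ell\ge1$, and hence $\ell\ge K/(800m^2)$. Call $t$ *quiet* if $[t-\ell,t+\ell]$ lies in the phase and no order is placed in it. At most $2\ell+64m^2(2\ell+1)\le K/2$ rounds are not quiet. It therefore suffices to prove $\rho_t\ge\ell/12$ for quiet $t$. For such a round, one vector $y$ satisfies (2) for all $s\in[t-\ell,t+\ell]$. By the definition of $m$, one of two cases holds.

*Case 1: $m^3\ge\chi$.* The anisotropy bound and $\lambda_s\ge K/4$ give $\frac K{4\chi}\mathbb B\subseteq Z_s$. Hence

$$y\in Z_s+\Delta\mathbb B\subseteq\Big(1+\frac{\chi}{2m}\Big)Z_s\subseteq2m^2Z_s.$$

The vector $z=y/(2m^2)$ thus lies in $Z_s$ for all $s\in[t,t+\ell]$, and $\|z\|\ge\ell$. Lemma D.1, applied to this constant sequence, gives $\rho_t\ge\|z\|/(1+\|z\|/\ell)\ge\ell/2$.

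*Case 2: $m^3\ge K/k$.* Then $mk\ge K/m^2\ge\ell$. For each $i\in[t-\ell,t+\ell]$, use (2) to choose a path $z^i$ on $[i,i+k-1]$ with $\|z^i_i-y\|\le\Delta$. Put $b=\min\{k,\ell\}$ and define

$$z_s=\frac1b\sum_{i=s-b+1}^sz^i_s\in Z_s,\qquad s\in[t,t+\ell].$$

Each summand is within $\Delta+b\le K/4$ of $y$, so $K/4\le\|z_s\|\le2K$. Moreover,

$$b(z_{s+1}-z_s)=\sum_{i=s-b+2}^s(z^i_{s+1}-z^i_s)+z^{s+1}_{s+1}-z^{s-b+1}_s$$

has norm at most $2b+2\Delta$. The steps of $z$ therefore have norm at most $\nu=2+2\Delta/b$. Using $1/b\le1/k+1/\ell$,

$$\nu+\frac{2K}{\ell}\le2+\frac K{4mk}+\frac K{4\ell}+\frac{2K}\ell\le\frac{3K}\ell.$$

Lemma D.1 gives $\rho_t\ge(K/4)/(3K/\ell)=\ell/12$. ∎

The next lemma converts this into bounds on epoch lengths. It includes the last epoch, which the horizon may cut short.

**Lemma B.1.** *Let $A_j=\sum_{t\in I_j}(1+\rho_t)$. There is a universal $C$ such that every epoch satisfies*

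$$n_j\le C\max_{t\in I_j}\kappa_t,\qquad n_j^2\le C\sum_{t\in I_j}\kappa_t,\qquad n_j^2\le C\big(A_j+A_j^{3/2}/k\big).$$

**Proof.** The claims are immediate if $n_j<4K_0$. Otherwise, the next-to-last phase started in the epoch failed, and its length satisfies $K>n_j/4\ge K_0$. In at least $K/2$ rounds, Lemma 4.1 gives $K\le4\lambda_t$ and $K\lesssim m^2\rho_t$. Also

$$m^2\le4\min\big\{\chi,\max\{1,K/k\}\big\}^{2/3}.$$

In these rounds we thus have $K\lesssim\chi^{2/3}\rho_t$. We also have $K\lesssim\rho_t$ if $K\le k$, and $K\lesssim\rho_t^3/k^2$ if $K>k$. So $K\lesssim\kappa_t$ in at least $K/2$ rounds, which proves the first two claims.

Finally, $A_j\gtrsim K^2/m^2\gtrsim\min\{K^2,K^{4/3}k^{2/3}\}$, which proves the third. ∎

### B.2 Proof of Theorem 4.2

Let $N$ be the number of epochs, $S_j=\sum_{i\le j}n_i^2$ and $S=S_N$. Let $\delta_j$ be the norm of the gap at the start of epoch $j$.

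If the last phase started in epoch $j$ has nominal length $K$, then $n_j\ge K$, and the nominal lengths of its phases sum to less than $2K$. By Lemma 4.1, the orders of the epoch have total price at most $n_j\delta_j$, and $\sum_{t\in I_j}\|x_j-\bar w_t\|\le n_j\delta_j$. Furthermore, $\delta_1=0$ and $\delta_{j+1}\le\delta_j/2+\|x_{j+1}-x_j\|$. Unrolling gives

$$2\sum_jn_j\delta_j\le\Gamma(x):=4\sum_{q\ge1}2^{-q}\sum_{i\le N-q}n_{i+q}\|x_{i+1}-x_i\|.$$

Let $\bar u_j$ be a comparator of least norm in $I_j$, and let $P^{(j)}$ be the comparator path length inside $I_j$. The sequence $(\bar u_j)$ has path length at most $P_T$. Convexity and Lemma 3.1 give

$$R_T(u_{1:T})\le\sum_j\langle H_j,x_j-\bar u_j\rangle+\Gamma(x)+\sum_jn_j\min\{2M,P^{(j)}\}.\tag{3}$$

We now specify the base learners. Both use $\|H_j\|\le n_j$.

**Part (a).** Let $D=\sqrt{M^2+MP}$, $\eta_j=D/\sqrt{S_j}$ and $x_{j+1}=\Pi_{M\mathbb B}(x_j-\eta_jH_j)$. As in Zinkevich (2003),

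$$\langle H_j,x_j-\bar u_j\rangle\le\frac{\|x_j-\bar u_j\|^2-\|x_{j+1}-\bar u_j\|^2}{2\eta_j}+\frac{\eta_jn_j^2}2.$$

The squared distances are at most $4M^2$ and are $4M$-Lipschitz in the comparator. The step sizes decrease, and $\sum_jn_j^2/\sqrt{S_j}\le2\sqrt S$. So the first sum in (3) is at most $(2M^2+2MP)/\eta_N+D\sqrt S=3D\sqrt S$.

Put $\mu_i=n_i/\sqrt{S_i}\le1$, so that $\|x_{i+1}-x_i\|\le D\mu_i$. For each $q$,

$$\begin{aligned}\sum_i\mu_in_{i+q}&=\sum_i\mu_i\mu_{i+q}\sqrt{S_{i+q}}\\&\le\frac12\sum_i\Big(\mu_{i+q}^2\sqrt{S_{i+q}}+\mu_i^2\sqrt{S_i}+\sqrt{S_{i+q}}-\sqrt{S_i}\Big)\le\Big(2+\frac q2\Big)\sqrt S.\end{aligned}$$

Thus $\Gamma(x)\le12D\sqrt S$. The last sum in (3) is at most $\sum_jn_j\sqrt{2MP^{(j)}}\le\sqrt{2MPS}$. Altogether, $R_T\le17D\sqrt S$.

Lemma B.1 gives $S\lesssim\sum_t\kappa_t$, which proves the first bound. It also gives $S\lesssim\chi^{2/3}A$ and $S\lesssim A+A^{3/2}/k$, and trivially $S\le T^2$. Since $\sqrt A\le21\mathcal V(c)$, we obtain $\sqrt S\lesssim\Phi(\mathcal V(c))$.

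**Part (b).** Let $L=\min\{T,C\bar\kappa\}$, so that $n_j\le L$ by Lemma B.1. Put $\alpha=\epsilon/T$ and $\Psi(\theta)=\alpha(e^{\|\theta\|}-\|\theta\|-1)$. For a rate $\eta\le1/(40L)$, let $\gamma_j=40\eta^2n_j^2$ and define

$$\theta_1=0,\qquad s_j=\Pi_{\gamma_j\mathbb B}(\theta_j-\eta H_j),\qquad\theta_{j+1}=\theta_j-\eta H_j-s_j,\qquad x_j=\nabla\Psi(\theta_j).$$

We first analyze this rule on an arbitrary sequence $(H_j,n_j)$ with $\|H_j\|\le n_j\le L$ and $\sum_j n_j=T$.

We have $\|s_j\|\le\gamma_j$ and $\langle s_j,x_{j+1}\rangle=\gamma_j\|x_{j+1}\|$. By convexity of $\Psi$,

$$\eta\langle H_j,x_{j+1}-\bar u_j\rangle\le\Psi(\theta_j)-\Psi(\theta_{j+1})+\langle\theta_{j+1}-\theta_j,\bar u_j\rangle+\gamma_j\big(\|\bar u_j\|-\|x_{j+1}\|\big).$$

Write $\theta^*=\max_{j\le N+1}\|\theta_j\|$ and $U=\sum_jn_j^2\|\bar u_j\|$. Summation by parts gives

$$\sum_j\langle H_j,x_{j+1}-\bar u_j\rangle\le\frac{(M+P_T)\theta^*}\eta+40\eta U-40\eta\sum_jn_j^2\|x_{j+1}\|.\tag{4}$$

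Next we bound the movement. Let $X_j=\alpha e^{\|\theta_j\|}=\alpha+\|x_j\|$, $W=\sum_jn_j^2X_{j+1}$ and $\beta=e^{1/20}$. Since $\|\theta_{j+1}-\theta_j\|\le2\eta n_j\le1/20$, consecutive values of $X_j$ differ by a factor of at most $\beta$. The Hessian of $\Psi$ has norm at most $\alpha e^{\|\theta\|}$. Therefore

$$\|x_{j+1}-x_j\|\le2\beta\eta n_jX_{j+1},$$

and $\sum_j\langle H_j,x_j-x_{j+1}\rangle\le3\eta W$. Using $X_{i+1}\le\beta^{q/2}\sqrt{X_{i+1}X_{i+q+1}}$ and Cauchy–Schwarz,

$$\Gamma(x)\le8\beta\eta W\sum_{q\ge1}(\sqrt\beta/2)^q\le9\eta W.$$

These two terms total at most $12\eta W\le\epsilon+12\eta\sum_jn_j^2\|x_{j+1}\|$, because $S\le LT$. The negative term in (4) absorbs the last sum, and what remains of it is at most $-\eta\alpha(e^{\theta^*}-1)$. For $a\ge0$ and $b>0$, we have $\sup_{x\ge0}\{ax-b(e^x-1)\}\le a\log(1+a/b)$. We conclude that

$$\sum_j\langle H_j,x_j-\bar u_j\rangle+\Gamma(x)\le\epsilon+\frac{M+P_T}\eta\log\Big(1+\frac{M+P_T}{\alpha\eta^2}\Big)+40\eta U.\tag{5}$$

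The base learner runs this rule for each $\eta=2^{-i}/(40L)$ with $0\le i\le\lceil\log_2T\rceil$, and outputs the sum of the iterates. The functional $\Gamma$ is subadditive. So we may apply (5) with $(\bar u_j)$ to one rate, and with the zero comparator to the others, each of which contributes at most $\epsilon$.

Let $\iota\ge1$ bound the logarithm in (5) over the grid, so that $\iota=\widetilde O(1)$. At the smallest rate, $40\eta U\le M$. Choose the grid point nearest in ratio to $\sqrt{\iota(M+P_T)/(40U)}$, or the largest rate if $U=0$. Then the last two terms of (5) are

$$O\Big(\iota L(M+P_T)+\sqrt{\iota(M+P_T)U}\Big).$$

The last sum in (3) is at most $LP_T$. Finally, Lemma B.1 and the choice of $\bar u_j$ give $U\lesssim\sum_t\kappa_t\|u_t\|$. ∎

### B.3 Proof of Theorem 4.3

We build random instances from *episodes*. An episode of length $K$ uses a fresh uniform sign $\omega$. It is followed by a *free round*, which has zero loss and $Z_t=\{0\}$ and may be round $T+1$. Unused rounds are also free. Let $p_0$ be the first coordinate vector.

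**Lemma B.2.** *Against learners with notice $k$, there are fair episodes with $\mathbb E[\sum_sg_s\mid\omega]=\omega Kp_0/2$ of the following two types.*

- *Rotating: for integers $h\ge k$ and $r\ge1$, the length is $K=hr^3$, the anisotropy is at most $r^3$, $\lambda_t\le K$ and $\rho_t\le7hr$.*
- *Flat: the length is any integer $K\ge1$, the anisotropy is 1, and $\lambda_t,\rho_t\le K$. For $K=1$ one may take $\lambda_t=\rho_t=0$.*

**Proof.** Identify the first two coordinates with $\mathbb C$, so that $p_0=1$. With independent uniform signs $\xi_i$, define

$$p_i=p_{i-1}\big(1+\sqrt{-1}\,\xi_i/r\big),\qquad1\le i\le r^2.$$

This is a martingale with $1\le\|p_i\|\le\sqrt e<2$. Consecutive vectors form an angle $\phi$ with $\sin\phi=1/\sqrt{r^2+1}$. Let $E_i$ be the centered ellipsoid with semi-axis $K$ along $p_i$ and all other semi-axes equal to $h$.

A rotating episode consists of $r^2$ periods of $hr$ rounds. In period $i$, set $Z_t=K\mathbb B$ for the first $h-1$ rounds and $Z_t=E_i$ for the rest. The claims on $\lambda_t$ and on the anisotropy are immediate. Number the rounds $s=1,\dots,K$, and in period $i$ put

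$$g_s=\tfrac12\omega p_i,\qquad z_s=\tfrac12\omega(K+1-s)p_i.$$

Then $\|g_s\|\le1$ and $z_s\in Z_s$, and the total gradient has the stated conditional mean.

*Fairness.* Let $\mathcal F_s$ be generated by the signs of all episodes and periods that have started by round $s$. Before a period starts, the learner sees at most its first $k-1\le h-1$ costs, and these are deterministic. Hence $w_s$ is $\mathcal F_s$-measurable. With $z_{K+1}=0$, the martingale property gives $g_s=z_s-\mathbb E[z_{s+1}\mid\mathcal F_s]$. Also $\mathbb E[z_1\mid\mathcal F_0]=0$. Lemma D.2 applies.

*Effective prices.* Let $\zeta$ be a path on $[t,T+1]$, with $t$ in period $i<r^2$, and let $s$ be the last round of that period. Then $\zeta_s\in E_i$ and $\zeta_{s+h}\in E_{i+1}$. The projection of $\zeta_s$ onto the line $\mathbb Rp_i$ is within $h$ of $\zeta_s$, and hence within $3h$ of the line $\mathbb Rp_{i+1}$. Therefore

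$$\|\zeta_s\|\le h+3h/\sin\phi\le6hr,\qquad\|\zeta_t\|\le7hr.$$

In the last period, the free round is at most $hr$ rounds away, so $\rho_t\le hr$.

For a flat episode, take $Z_t=K\mathbb B$ throughout and replace every $p_i$ by $p_0$. The costs are deterministic, so the fairness argument holds for any notice. The free round gives $\rho_t\le K$. A single round with a fresh sign is fair even when it has no movement cost. ∎

In both parts below we bound the regret averaged over the signs. Some fixed choice of signs then gives the required instance.

**Part (a).** Use one episode and the comparator $-\omega p_0$. The expected regret is at least $K/2$.

If $V<6k$, use a flat episode with $K=\lfloor V/2\rfloor$. Then $\mathcal V(c)^2\le2T+2K^2\le V^2$ by Theorem 3.2, and $K\gtrsim V\gtrsim\Phi(V)$.

If $V\ge6k$, use a rotating episode with

$$r=\Big\lfloor\min\Big\{\chi^{1/3},\sqrt{\frac V{6k}},\frac TV\Big\}\Big\rfloor\ge1,\qquad h=\Big\lfloor\frac V{6r^2}\Big\rfloor\ge k.$$

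Then $r^3\le\chi$, $K\le Vr/6\le T$, and $\mathcal V(c)^2\le2T+14h^2r^4\le V^2$. Finally, $K\ge Vr/12\gtrsim\Phi(V)$.

**Part (b).** Write $\kappa=\kappa(\lambda,\rho)$, $\lambda'=\min\{\lambda,T\}$ and $\rho'=\min\{\rho,\lambda'\}$. We first choose an admissible episode with $\min\{\kappa,T\}\lesssim K\le T$.

If $\rho'<7k$, use a flat episode with $K=\max\{1,\lfloor\rho'\rfloor\}$, in its cost-free form when $K=1$. Whether $\rho'=\rho$ or $\rho'=\lambda'$, we have $\min\{\kappa,T\}\lesssim1+\rho'\lesssim K$.

If $\rho'\ge7k$, use a rotating episode with

$$r=\Big\lfloor\min\Big\{\chi^{1/3},\frac{\rho'}{7k},\sqrt{\frac{\lambda'}{\rho'}}\Big\}\Big\rfloor\ge1,\qquad h=\Big\lfloor\frac{\rho'}{7r}\Big\rfloor\ge k.$$

Then $r^3\le\chi$, $7hr\le\rho$ and $K\le\lambda'$. Moreover,

$$K\ge\frac{\rho'r^2}{14}\gtrsim\min\Big\{\chi^{2/3}\rho',\frac{\rho'^3}{k^2},\lambda'\Big\}\gtrsim\min\{\kappa,T\}.$$

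The last step uses $\rho\le\rho^3/k^2$ when $\rho'=\rho$. When $\rho'=\lambda'$, the middle minimum equals $\lambda'$.

Now run $N=\lfloor(T+1)/(K+1)\rfloor\ge T/(4K)$ independent episodes. As in the dynamic lower bound of L. Zhang et al. (2018), split them into $J=\min\{N,1+\lfloor P/(2M)\rfloor\}$ consecutive groups, each with at least $N/(2J)$ episodes. On each group, use the comparator $-M\operatorname{sign}(\sum\omega)\,p_0$, where the sum is over that group. The path length is at most $2M(J-1)\le P$. By fairness and Lemma D.3, the expected regret is at least

$$J\cdot\frac{MK}2\sqrt{\frac N{6J}}\gtrsim\min\Big\{MT,\sqrt{(M^2+MP)KT}\Big\}.$$

Substituting $K\gtrsim\min\{\kappa,T\}$ completes the proof. ∎

## C Omitted Details from Section 5 (Applications)

**Proof of Theorem 5.1.** Each $Z_t$ is convex and invariant under sign changes. It therefore contains every vector whose coordinates are dominated in absolute value by those of one of its members. Projection onto $Z_t$ cannot increase the absolute value of a coordinate, since restoring that coordinate would give a closer point of $Z_t$.

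Consider a failed phase with $K\ge2$, rescaled so that $\delta=K$. With threshold zero, the gap lies in $Z_s$ after round $s$. Its coordinates only shrink afterwards. So the final gap $y$ lies in every $Z_s$ of the phase, and $\|y\|>K/2$. Lemma D.1, applied to this constant sequence with $\ell=K/2$, gives $\rho_t\ge K/4$ throughout the first half of the phase.

As in Lemma B.1, it follows that $n_j\lesssim\max_{t\in I_j}(1+\rho_t)$ and $n_j^2\lesssim A_j$. The first statement of Lemma 4.1 does not depend on the threshold. Hence Appendix B.2 applies with $\kappa_t=1+\rho_t$, and Theorem 3.2 gives the static bound. ∎

**Proof of Corollary 5.2.** In Lemma B.2, replace $K\mathbb B$ by $\mathbb R^d$ and $E_i$ by the line $\mathbb Rp_i$. We still have $z_s\in Z_s$. The bounds on $\rho_t$ used only the free round and the fact that $E_i$ lies within distance $h$ of this line. So the proof of Theorem 4.3 applies unchanged.

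For the last claim, use one planar episode with $h=1$ and $r=\lfloor T^{1/4}\rfloor$. Every $Z_t$ is a line or $\{0\}$. We have $A\le T+7r^4\le8T$, so $\mathcal V(c)\le4\sqrt T$, while the expected regret is at least $r^3/2$. ∎

## D Auxiliary Lemmas

The first lemma turns a slowly varying sequence into a path that ends at the origin.

**Lemma D.1.** *Let $\ell\ge1$ be an integer with $t+\ell\le T+1$, and let $\nu\ge1$. Suppose that $z_s\in Z_s$ and $\|z_s\|\le R$ for $s\in[t,t+\ell]$, and that consecutive terms differ by at most $\nu$ in norm. Then there is a path $\zeta$ on $[t,T+1]$ with $\zeta_t=z_t/(\nu+R/\ell)$ and $\zeta_s=0$ for $s\ge t+\ell$. In particular, $\rho_t\ge\|z_t\|/(\nu+R/\ell)$.*

**Proof.** On $[t,t+\ell]$, set $\zeta_s=\big(1-\frac{s-t}\ell\big)z_s/(\nu+R/\ell)$. The multiplier lies in $[0,1]$, so $\zeta_s\in Z_s$. Each step has norm at most $(\nu+R/\ell)/(\nu+R/\ell)=1$. ∎

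In the lower bounds we condition on the learner's random seed. The remaining probability space is finite, so the inner products in the next lemma are integrable.

**Lemma D.2.** *Let $w_t$ and $z_t$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $z_t\in Z_t$ on $[a,b]$, $z_{b+1}=0$, $\mathbb E[z_a\mid\mathcal F_{a-1}]=0$, and $g_t=z_t-\mathbb E[z_{t+1}\mid\mathcal F_t]$. Then*

$$\mathbb E\sum_{t=a}^b\big(\langle g_t,w_t\rangle+c_t(w_t-w_{t-1})\big)\ge0.$$

**Proof.** Conditioning and summation by parts give

$$\mathbb E\sum_{t=a}^b\langle g_t,w_t\rangle=\mathbb E\sum_{t=a}^b\langle z_t-z_{t+1},w_t\rangle=\mathbb E\langle z_a,w_{a-1}\rangle+\mathbb E\sum_{t=a}^b\langle z_t,w_t-w_{t-1}\rangle.$$

The first term is zero. Since $-z_t\in Z_t$, each summand in the second is at least $-c_t(w_t-w_{t-1})$. ∎

The last lemma is a standard form of Khintchine's inequality.

**Lemma D.3.** *For fixed vectors $D_i$ and independent uniform signs $\omega_i$, we have $\mathbb E\|\sum_i\omega_iD_i\|\ge\sqrt{\sum_i\|D_i\|^2/3}$.*

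**Proof.** Let $X=\|\sum_i\omega_iD_i\|$. Expanding gives $\mathbb EX^2=\sum_i\|D_i\|^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The claim follows from Hölder's inequality $\mathbb EX^2\le(\mathbb EX)^{2/3}(\mathbb EX^4)^{1/3}$. ∎
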